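# Hindsight Objectives Converge to LTL Exactly Below a Polylogarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn a linear temporal logic (LTL) task is to reward the accepting states of a Büchi automaton and let two discount factors, $\gamma_1$ and $\gamma_2$, tend to one. Yang, Littman, and Carbin turned this scheme into a PAC-learnable objective by scoring each path with the automaton's best run in hindsight. Whether that objective still converges to the LTL task appears not to have been asked.

This work answers the question for every nondeterministic Büchi automaton. We assign the automaton a computable integer $d$, its degree. Under the usual condition on the discount factors, we prove that the optimal value converges to the optimal satisfaction probability in every finite environment if and only if $(1-\gamma_1)\ln^d\frac1{1-\gamma_2}\to0$. Below this threshold, near-optimal policies can be converted into near-optimal policies for the task, with no knowledge of the dynamics. Otherwise, optimal policies can fail the task with probability one.

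We give two applications. For limit-deterministic automata, we determine the degree and the exact limiting value below, at, and above the threshold. For arbitrary automata, we show that every degree occurs, and that a single schedule of discount factors nevertheless works for all of them, including those that are not good for MDPs.

## 1 Introduction

A reinforcement-learning agent generates an infinite path in an unknown environment, and an *objective* gives that path a score. An LTL formula scores a path one or zero according to whether the path satisfies it. Unless the formula is decided within a bounded horizon, this objective is not PAC-learnable (Yang, Littman, and Carbin 2022). One therefore optimizes a surrogate.

**LTL-in-the-limit Objectives.** Bozkurt et al. (2020) translate the formula into a limit-deterministic Büchi automaton. An accepting state pays $1-\gamma_1$ and discounts the future by $\gamma_1$. Any other state pays nothing and discounts by $\gamma_2$. The agent resolves the automaton's nondeterminism as it goes, through extra actions. The optimal value converges to the optimal satisfaction probability whenever both factors tend to one and $(1-\gamma_2)/(1-\gamma_1)\to0$.

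**Hindsight.** This return depends on the agent's extra actions, so it is not a function of the environment's path. Yang, Littman, and Carbin (2023) make it one by taking the maximum over the automaton's runs. They prove that the result is computable, and hence PAC-learnable. We call it the *hindsight objective*.

The maximum has now moved inside the expectation, and Bozkurt et al.'s convergence theorem no longer applies. A run chosen in hindsight never has to guess the future, which should help. But it can also skip every unlucky stretch of a failing path and collect reward on the lucky ones.

**Previous Work.** Hahn et al. (2019, 2020) study rewards in which the agent resolves the nondeterminism. Their guarantees require *good-for-MDPs* automata, which can be exponentially larger than unrestricted ones (Schewe and Tang 2023). Michaliszyn and Otop (2020) study the expected value of a weighted automaton's best run over a Markov chain. They ask how to compute this value, with the weights fixed and no agent. To our knowledge, no previous work determines the limit of the hindsight objective.

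This leads to our question: *When does the hindsight objective converge to the task that it stands for?*

**Our Approach.** We count the accepting visits that an agent can collect in $T$ steps when it cannot satisfy the task. The longest run of heads in $T$ coin tosses suggests the answer $\ln T$ (Erdős and Rényi 1970). However, an agent can wait for one lucky streak in the middle of another. We show that the worst-case answer is of order $\ln^dT$, where $d$ is the height of a finite pattern in the automaton.

**Contributions.**

- We give a necessary and sufficient condition on the discount factors for the hindsight objective of any Büchi automaton to converge (Theorem 1).
- For the objective of Yang, Littman, and Carbin (2023), we show that Bozkurt et al.'s condition suffices exactly for the recurrence properties (Proposition 2). We also find the limit when convergence to the task fails (Theorem 2).
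- We show that hindsight removes the good-for-MDPs requirement (Proposition 4).

## 2 Reinforcement Learning and Objectives

This section fixes notation, defines the hindsight objective, and collects the standard facts that we use.

### 2.1 Markov Processes

A *Markov decision process* (MDP) $\mathcal M=(S,A,P,s_0)$ has finitely many states and actions. Each state–action pair carries a label from a finite alphabet $F$. We let the available actions depend on the state; duplicating actions removes this convenience. Policies may use history and randomness.

An *objective* is a bounded measurable function $\xi:F^\omega\to\mathbb R$. We write $V^\pi_\xi$ for its expectation on the label sequence under policy $\pi$, and $V^*_\xi=\sup_\pi V^\pi_\xi$.

An *end component* is a nonempty set of state–action pairs that is strongly connected and contains a pair at every possible successor of its pairs. Maximal end components (MECs) have disjoint state sets. A pair, or a step that plays it, is *transient* if the pair belongs to no end component. The next fact is standard, and Appendix A proves it for completeness.

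**Lemma 1.** *Every finite MDP has a constant $C$ such that, from any state and under any policy, the number $Z$ of transient steps satisfies $\Pr(Z>\ell)\le Ce^{-\ell/C}$ for all $\ell$.*

### 2.2 The Hindsight Objective

A *Büchi automaton* $\mathcal B=(U,\delta,u_0,B)$ has transitions $\delta:U\times F\to2^U$, which we extend to sets and words. A *visit* of a run $u_0u_1\dots$ is a time $t\ge1$ with $u_t\in B$. The language $L$ consists of the words that have a run with infinitely many visits. We write $V_L$ for the value of the indicator of $L$.

Put $\alpha=1-\gamma_1$, $\beta=1-\gamma_2$, and $\lambda=\ln(1/\beta)$. Throughout, $0<\beta\le\alpha\le1/3$.

**Definition 1 (Hindsight Objective).** A finite or infinite run with visits at times $t_1<t_2<\cdots$ earns
$$\sum_j\alpha(1-\alpha)^{j-1}(1-\beta)^{t_j-j}.\tag{1}$$
The score $h(w)$ is the supremum of (1) over the runs on $w$ and on its prefixes.

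Yang, Littman, and Carbin (2023) use the automata of Sickert et al. (2016), in which a run takes at most one $\epsilon$-transition. Merging that transition with the next letter deletes one state from the run and changes its earnings by at most $\alpha$. Our convergence results therefore apply to their objective as written.

Let $N_T$ be the largest number of visits that a run makes in the first $T$ steps. For every $T$,
$$(1-\beta T)\bigl(1-e^{-\alpha N_T}\bigr)\;\le\;h\;\le\;1-(1-\alpha)^{N_T}+(1-\beta)^T.\tag{2}$$
The lower bound is immediate from (1). For the upper bound, everything earned after time $T$ is worth at most the product of the first $T$ discount factors, each of which is at most $1-\beta$.

A *schedule* is a sequence of pairs $(\alpha,\beta)$ satisfying Bozkurt et al.'s condition: $\alpha\to0$ and $\beta/\alpha\to0$. Limits are taken along the schedule. Constants, including those in $O(\cdot)$, depend only on the MDP and the automata.

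### 2.3 Established Facts

Fix a deterministic parity automaton $\mathcal D$ for $L$. It accepts when the highest priority seen infinitely often is even. After taking a product with the subset automaton, we may assume that its state after a word $z$ determines $\delta(u_0,z)$.

Let $X$ be the reachable part of the product $\mathcal M\times\mathcal D$. Each state $e$ of $X$ then has a *fiber* $R(e)\subseteq U$, the set of states that $\mathcal B$ can currently occupy. An end component of $X$ is *winning* if its highest priority is even. We use two facts (de Alfaro 1997; Baier and Katoen 2008, Chapter 10):

- Playing an end component's actions uniformly at random visits all its states infinitely often, almost surely.
- $V_L^*$ is the maximal probability of reaching a winning end component, and a memoryless policy on $X$ attains that probability.

### 2.4 Completing a Policy

By (2), near-optimality for $h$ places no constraint on a policy in the distant future. A guarantee for $L$ therefore needs a rule for how to continue. We use a rule that recognizes end components from repeated observations, an idea from statistical model checking (Daca et al. 2016; Ashok, Křetínský, and Weininger 2019).

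**Definition 2 (Completion).** For an integer $m\ge1$, the policy $\pi[m]$ begins by following $\pi$. A state–action pair of $\mathcal M$ becomes *known* once it has been played $m$ times, and its *record* is the set of successors seen in those plays. Before each step, $\pi[m]$ forms the product with $\mathcal D$ of the known pairs and their records. If the current state lies in a winning end component of this graph, it plays uniformly in that component from then on. If it ever leaves the component, it plays arbitrarily.

The completion uses no transition probabilities and no resets. It leaves the choice of where to go to $\pi$.

## 3 Example: The Persistence Objective

Let $F=\{a,b\}$, and consider "eventually always $a$." Its automaton has an initial state that loops on both letters. On $a$, it may also move to an accepting state that loops only on $a$. A block of $k$ consecutive $a$'s preceded by $t$ letters earns $(1-\beta)^t(1-(1-\alpha)^k)$, and $h$ selects the best block.

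**Reward for Luck.** Suppose that the environment emits fair coin tosses, so $V_L^*=0$. The first $1/\beta$ tosses typically contain a block of about $\lambda/\ln2$ consecutive $a$'s. Theorem 2 will confirm that
$$V_h^*\to1-e^{-c/\ln2}\qquad\text{when }\alpha\lambda\to c.$$
Thus $\beta=\alpha^2$ gives the correct limit $0$, whereas $\beta=e^{-1/\alpha^2}$ gives $1$. Both choices satisfy Bozkurt et al.'s condition.

**No Exact Guarantee.** Suppose instead that the environment emits $a^n$, with $n$ geometrically distributed, and then lets the agent choose between $ab^\omega$ and $ba^\omega$. Only the second choice satisfies the task. The two scores are
$$1-(1-\alpha)^{n+1}\qquad\text{and}\qquad\max\{1-(1-\alpha)^n,\ (1-\beta)^{n+1}\}.$$
The first is strictly larger for large $n$. So for *every* $\alpha$ and $\beta$, every optimal policy fails with positive probability, although $V_L^*=1$. We can only ask that the loss vanish in the limit.

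## 4 Condition for Convergence

This section presents our main result. We first define the degree and state the condition. We then prove matching bounds on the reward available from luck, show that satisfying the task is rewarded, and combine these results.

### 4.1 Ladders

**Definition 3 (Ladder and Degree).** A *ladder* of height $d\ge1$ consists of a state $u\in B$, sets $\{u\}=R_0\subseteq R_1\subseteq\dots\subseteq R_d\subseteq U$, and nonempty words $z,x_1,y_1,\dots,x_d,y_d$. With $\Sigma_i=\{x_1,y_1,\dots,x_i,y_i\}$, we require for $1\le i\le d$:

- (L1) $R_d\subseteq\delta(u_0,z)$.
- (L2) $R_{i-1}\subseteq\delta(u,x_i)$.
- (L3) $R_i\subseteq\delta(R_i,w)$ for every $w\in\Sigma_i$, and hence for every $w\in\Sigma_i^*$.
- (L4) No word in $z\,\Sigma_d^*\,(\Sigma_i^*y_i)^\omega$ belongs to $L$.

The *degree* of $\mathcal B$ is the greatest height of a ladder, or $0$ if there is none.

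Informally, $x_i$ is a lucky outcome at level $i$ and $y_i$ is an unlucky one. A run can wait in $R_i$ for a lucky streak at level $i$. Each $x_i$ in that streak lets it wait again, one level down. The alternation resembles the chains of Wagner (1979), but the degree depends on the automaton as well as its language.

**Proposition 1.** *The degree is computable and is at most $|U|-1$.*

*Proof.* If $R_{i-1}=R_i$, then (L2) and (L3) give $u\in\delta(u,x_iy_i)$. Hence $z(x_iy_i)^\omega\in L$, contrary to (L4). So the sets increase strictly, which gives the bound.

Call two nonempty words equivalent if, for each pair of states, they agree on whether a run joins the pair and on whether a run with a visit does. This is Büchi's congruence, and each class has a word of length at most $3^{|U|^2}$. Replacing words by equivalent ones preserves (L1)–(L4). There are thus finitely many candidates to test, and (L4) is an emptiness test for an $\omega$-regular language. ∎

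**Theorem 1.** *Let $\mathcal B$ have degree $d$. For every schedule, the following are equivalent.*

*(a) $\alpha\lambda^d\to0$.*

*(b) In every MDP, $V_h^*\to V_L^*$.*

*(c) There is a sequence of integers $m$ such that, in every MDP, every sequence of policies $\pi$ with $V_h^*-V_h^\pi\to0$ satisfies $V_L^{\pi[m]}\to V_L^*$.*

*If they fail, there is an MDP with $V_L^*>0$ in which, for infinitely many terms of the schedule, every $h$-optimal policy satisfies $L$ with probability zero.*

### 4.2 A Ladder Implies Spurious Reward

**Lemma 2.** *If $\mathcal B$ has a ladder of height $d\ge1$, there is an MDP with $V_L^*=0$ in which, for all sufficiently small $\beta$,*
$$V_h^*\ge(1-\sqrt\beta)\bigl(1-e^{-\alpha(\lambda/3d)^d}\bigr).$$

*Proof.* The MDP emits $z$ along an acyclic path and arrives at a hub with $d$ actions. Action $i$ starts a *round*: the MDP emits $x_i$, then emits $y_i$ with probability $1/2$, and returns to the hub. The round is *lucky* if $y_i$ is not emitted.

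Almost surely, every action played infinitely often is unlucky infinitely often. Applying (L4) to the highest such action gives $V_L^*=0$.

For an integer $\ell\ge1$, consider the following procedure.

```python
def climb(i):
    if i == 0: return
    streak = 0
    while streak < ell:
        if play_round(i) == LUCKY:
            climb(i - 1)
            streak += 1
        else:
            streak = 0
```

For $i\ge1$, we claim that the word emitted by `climb(i)` has a run from some state of $R_i$ to $u$ with at least $\ell^i$ visits. The word has the form
$$w\,(x_iw_1)\cdots(x_iw_\ell),$$
where $w\in\Sigma_i^*$ and each $w_j$ is emitted by `climb(i-1)`. By (L3), some state of $R_i$ reaches $u$ on $w$. If $i=1$, each $x_1$ then leads from $u$ to $u$ and gives a visit. If $i>1$, then by (L2) each $x_i$ can lead from $u$ to the state of $R_{i-1}$ that the induction hypothesis supplies for $w_j$. Each block then returns to $u$ with at least $\ell^{i-1}$ visits. This proves the claim.

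Let the agent execute `climb(d)`, finishing at time $\tau$. By (L1), $N_\tau\ge\ell^d$. Each loop makes fewer than $2^{\ell+1}$ iterations in expectation, so $\mathbb E\tau=O(2^{\ell d})$. Take $\ell=\lfloor\lambda/2d\rfloor$. For small $\beta$, we have $\beta\,\mathbb E\tau\le\sqrt\beta$ and $\ell\ge\lambda/3d$. The lemma follows from (1). ∎

### 4.3 Spurious Reward Implies a Ladder

For the converse, we repeatedly restrict the subset construction to a strongly connected component. A single step of this kind underlies the analysis of Courcoubetis and Yannakakis (1995). We will show that the degree bounds the number of times it can be iterated.

We define *layers* inductively. A layer is a strongly connected MDP whose states $e$ have fibers $R(e)\subseteq U$. Every end component of $X$ is a layer. For a layer $E$, define:

- The *run graph* $G(E)$ has vertices $(e,v)$ with $v\in R(e)$. It has an edge $(e,v)\to(e',v')$ for each transition $e\to e'$ of $E$ whose label $\sigma$ satisfies $v'\in\delta(v,\sigma)$. The edge counts as a visit if $v'\in B$.
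- A *core* is a strongly connected component $K$ of $G(E)$ that contains a cycle with a visit. Write $K_e=\{v:(e,v)\in K\}$.
- The MDP $E^K$ has states $(e,R)$ with $R\subseteq K_e$. The first component evolves as in $E$. On a transition to $e'$ with label $\sigma$, the second becomes $\delta(R,\sigma)\cap K_{e'}$. We keep only the states reachable from some $(e,\{v\})$ with $(e,v)\in K$.
- The *children* of $E$ through $K$ are the MECs of $E^K$ whose second components are nonempty. Each child is a layer, in which $(e,R)$ has fiber $R$.

Along each transition $e\to e'$ of any layer, with label $\sigma$,
$$R(e')\subseteq\delta(R(e),\sigma).\tag{3}$$
Dropping second components projects a layer onto an end component of $X$. Since second components update deterministically, a path in a layer is determined by its first state and its projection.

**Lemma 3.** *Let $E_k$ be an end component of $X$ that contains no winning end component. Suppose that $K_i$ is a core of $E_i$ for $1\le i\le k$, and that $E_{i-1}$ is a child of $E_i$ through $K_i$ for $2\le i\le k$. Then $\mathcal B$ has a ladder of height $k$.*

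*Proof.* Choose $(e_1,u)\in K_1$ with $u\in B$. Let $e_{i+1}$ be the first component of $e_i$, and put $R_i=R(e_i)$. Then $R_i\subseteq(K_{i+1})_{e_{i+1}}\subseteq R_{i+1}$. So the sets are nested, and $(e_i,u)\in K_i$ for every $i$.

Let $z$ label a nonempty path of $X$ from the initial state to $e_k$. This gives (L1).

Let $x_1$ label a cycle of $K_1$ at $(e_1,u)$. For $i\ge2$, the state $e_{i-1}=(e_i,R_{i-1})$ is reached by a path of $E_i^{K_i}$ from some $(e,\{v\})$. There is also a nonempty path of $K_i$ from $(e_i,u)$ to $(e,v)$. Following the latter and then the former gives a closed walk of $E_i$ at $e_i$. Let $x_i$ be its label. These choices give (L2).

Let $y_i$ label a nonempty closed walk at $e_i$ through all states of $E_i$. By projection, every word of $\Sigma_i$ labels a closed walk of $E_i$ at $e_i$. So (3) gives (L3).

Finally, $E_i$ projects onto an end component $\bar E_i\subseteq E_k$. Each word in (L4) labels a path of $X$ whose recurring states are exactly those of $\bar E_i$. That component is not winning, so the word is rejected. ∎

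**Lemma 4.** *Let $\mathcal B$ have degree $d$, and let $Y$ be a set of state–action pairs of $X$ that contains no winning end component. Run any policy from any state $e_0$ for $T\ge3$ steps, stopping early just before it plays a pair outside $Y$. Let $N$ be the largest number of visits along the resulting path by a run starting in $R(e_0)$. Then $\mathbb EN=O(\ln^dT)$, uniformly over policies.*

*Proof.* Call the maximal end components contained in $Y$ the *roots*. Give each root rank $d$, and give each child the rank of its parent minus one. A layer of rank $0$ has no core, since otherwise Lemma 3 would give a ladder of height $d+1$. So the roots have finitely many descendants.

Take a root or descendant $E$, a core $K$ of $E$, a vertex $(e,v)\in K$, and a time $t<T$. If the path is at the projection of $e$ at time $t$, its continuation lifts uniquely to $E^K$, starting from $(e,\{v\})$, for as long as its actions are available there. Conditional on the history at time $t$, this lift is a stopped path of $E^K$ under some policy.

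There are $O(T)$ such lifts. By Lemma 1 and a union bound, there is an integer $1\le\ell=O(\ln T)$ for which the following event has probability at least $1-1/T$:
$$\Omega:\quad\text{no lift makes more than }\ell\text{ transient steps.}$$

We claim that, on $\Omega$, if $E$ has rank $r$, then every path of $G(E)$ that projects to a segment of the agent's path has $O(\ell^r)$ visits. We use induction on $r$.

Such a path changes strongly connected component $O(1)$ times, and all its other visits occur inside cores. This settles $r=0$.

For $r\ge1$, consider a portion $(e_t,v_t),\dots,(e_{t'},v_{t'})$ inside one core $K$. Let $(e_j,Q_j)$ be the lift to $E^K$ that starts at $(e_t,\{v_t\})$. Then $v_j\in Q_j$ throughout, so the sets $Q_j$ are nonempty. The lift has at most $\ell$ transient steps, which cut it into at most $\ell+1$ pieces. Each piece with at least one step lies in a single MEC of $E^K$, and hence in a child $E'$. On that piece, $((e_j,Q_j),v_j)$ is a path of $G(E')$. By induction, the portion has at most
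$$\ell+(\ell+1)\,O(\ell^{r-1})=O(\ell^r)$$
visits. This proves the claim.

Let $Z$ count the steps of the agent's stopped path that belong to no root. Redirecting all pairs outside $Y$ to a sink and applying Lemma 1 gives $\mathbb EZ=O(1)$. Between these steps, the path stays in one root $E$, and every run from $R(e_0)$ traces a path of $G(E)$. Hence $N\le Z+(Z+1)O(\ell^d)$ on $\Omega$. Outside $\Omega$ we have $N\le T$, which adds at most $1$ to the expectation. ∎

### 4.4 Satisfaction Implies Reward

An accepted word may have only runs whose visits are far apart. We show that the agent can obtain a run whose visits come at a constant rate.

**Lemma 5.** *In every MDP, $V_h^*\ge V_L^*-O(\beta/\alpha)$.*

*Proof.* Suppose that the agent reaches a winning end component $E$ at time $\tau_0$ and then plays uniformly in it. The word is almost surely accepted, and an accepting run eventually stays in a core of $E$.

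There are countably many choices of a core, a time of entry, and a vertex of entry. So for some core $K$ and some $(\hat e,\hat v)\in K$, uniform play in $E^K$ from $(\hat e,\{\hat v\})$ keeps the second component nonempty forever with positive probability. This finite Markov chain can therefore reach a bottom strongly connected component $E'$ with nonempty second components. Since $E'$ is closed under all actions of $E$, it projects onto $E$. Fix a state $(e^*,R^*)$ of $E'$.

For each $(e,v)\in K$, fix a walk $W(e,v)$ of $E$ in two parts. The first follows a path of $K$ with a visit, from $(e,v)$ to $(\hat e,\hat v)$. The second follows a path of $E^K$ from $(\hat e,\{\hat v\})$ to $(e^*,R^*)$. Along $W(e,v)$, every state of $R^*$ is reached from $v$ by a run with a visit.

For the analysis, we maintain a set $R$ such that $(e,R)$ is a state of $E'$, where $e$ is the current state. At time $\tau_0$, choose any such $R$. Its elements are endpoints of runs on the word so far, because $R\subseteq R(e)$.

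A *trial* picks $v\in R$ and observes whether the path follows $W(e,v)$, while updating $R$ as in $E^K$. It fails at the first deviation. If the whole walk is followed, it succeeds, and we replace $R$ by $R^*$. In either case the next trial starts at once.

Trials have bounded length, and their success probabilities are bounded away from zero. So the time $\tau_j$ of the $j$-th success has conditional expectation at most $\tau_0+Cj$. By induction, after $k$ successes every element of $R$ ends a run that made at least $j$ visits by time $\tau_j$, for every $j\le k$. Letting $k\to\infty$ in (1),
$$\mathbb E[h\mid\text{history at }\tau_0]\ \ge\ \sum_{j\ge1}\alpha(1-\alpha)^{j-1}\bigl(1-\beta\tau_0-C\beta j\bigr)=1-\beta\tau_0-C\beta/\alpha.$$

Before time $\tau_0$, use a memoryless policy that reaches a winning end component with probability $V_L^*$. It induces a finite Markov chain, so $\mathbb E[\tau_0\mathbf 1\{\tau_0<\infty\}]=O(1)$. The lemma follows. ∎

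### 4.5 Proof of Theorem 1

Put $T=\lceil\beta^{-2}\rceil$. Then $\ln T=O(\lambda)$, and (2) gives $h\le\alpha N_T+\beta$.

**(a) implies (b).** Let $Y$ consist of the pairs whose state lies in no winning end component. Any policy leaves $Y$ with probability at most $V_L^*$. On the paths that stay in $Y$, Lemma 4 bounds the expected contribution of $N_T$. Together with Lemma 5,
$$V_L^*-O(\beta/\alpha)\ \le\ V_h^*\ \le\ V_L^*+O(\alpha\lambda^d).\tag{4}$$

**(a) implies (c).** Run $\pi$ forever while keeping records, and let $\theta$ be the time at which $\pi[m]$ would switch. Let $\mathrm{Bad}$ be the event that some known pair has a record that misses a possible successor. If $p_{\min}$ is the least positive transition probability, then
$$\Pr(\mathrm{Bad})\le|S|^2|A|(1-p_{\min})^m.$$
A switch made with complete records satisfies $L$ almost surely. Hence $V_L^{\pi[m]}\ge\Pr(\theta<\infty)-\Pr(\mathrm{Bad})$.

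At most $|S||A|m$ steps play a pair that is not yet known. They cut the path into $O(m)$ stretches. Each stretch starts at a stopping time and has a fixed set $J$ of known pairs.

Among the pairs of $X$ that project into $J$, let $Y_J$ consist of those whose state lies in no winning end component made of such pairs. Then $Y_J$ contains no winning end component. If $\theta=\infty$ and $\mathrm{Bad}$ does not occur, each stretch plays only pairs of its $Y_J$.

Apply Lemma 4 at the start of each stretch. There are finitely many sets $J$, so
$$\mathbb E\bigl[N_T\,\mathbf 1\{\theta=\infty,\ \text{not Bad}\}\bigr]=O(m\lambda^d).$$
Thus $V_h^\pi\le\Pr(\theta<\infty)+\Pr(\mathrm{Bad})+O(m\alpha\lambda^d)$, and
$$V_L^{\pi[m]}\ \ge\ V_h^\pi-O(m\alpha\lambda^d)-2|S|^2|A|(1-p_{\min})^m.\tag{5}$$
Taking $m=\lceil(\alpha\lambda^d)^{-1/2}\rceil$ and using (4) proves (c).

**Failure of (a).** Since $\alpha\to0$, we have $d\ge1$. By Lemma 2, there is $p>0$ such that the MDP of that lemma has $V_h^*\ge2p$ for infinitely many terms. As $V_L^*=0$, (b) fails.

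Now add a second action at the step that emits the last letter of $z$. It emits the same letter, and then leads to $x_1^\omega$ with probability $p$ and to $y_1^\omega$ otherwise. We have $zx_1^\omega\in L$ and $zy_1^\omega\notin L$, so the new MDP has $V_L^*=p$.

Runs on $zy_1^\omega$ have a bounded number of visits. Otherwise, two visits of one run would share a state and a position in the period, and repeating the part between them would accept the word. The new action is therefore worth at most $p+O(\alpha)$ under $h$.

So for infinitely many terms, the original action is strictly better, and every optimal policy takes it with certainty. After that action, $L$ has probability zero under every continuation. A completion cannot switch earlier, since no state has been repeated. This proves the last assertion, and shows that (c) fails. ∎

## 5 Theorem Applications

This section applies Theorem 1 to the original limit-deterministic objective and then to unrestricted automata.

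### 5.1 Limit-Deterministic Automata

An automaton is *limit-deterministic* if every state in $B$ or reachable from $B$ has at most one successor per letter. An $\omega$-regular language is a *recurrence property* if a deterministic Büchi automaton recognizes it (Manna and Pnueli 1990).

**Proposition 2.** *A Büchi automaton has degree $0$ if and only if its language is a recurrence property. Every other limit-deterministic automaton has degree $1$.*

*Proof.* Given a ladder, every word of $z\Sigma_1^*x_1^\omega$ is in $L$. For a deterministic Büchi automaton recognizing $L$, we could then choose $n_1,n_2,\dots$ in turn so that it makes a visit in each block $x_1^{n_j}$ of $zx_1^{n_1}y_1x_1^{n_2}y_1\cdots$. This contradicts (L4).

Conversely, suppose that $L$ is not a recurrence property. By Landweber's (1969) theorem, $\mathcal D$ has a reachable accepting loop contained in a rejecting loop. So some nonempty word $z$ reaches a state with closed walks labeled $x$ and $y$, where the highest priority on the first is even, and that on the second is odd and larger. Since $\mathcal D$ tracks subsets, $R=\delta(u_0,z)$ satisfies $\delta(R,x)=\delta(R,y)=R$.

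An accepting run on $zx^\omega$ repeats some $u\in B$ at a fixed position in $x$. Thus $x=x'x''$, with $u\in\delta(R,x')$ and $u\in\delta(u,(x''x')^n)$ for some $n\ge1$. The prefix $zx'$, the set $R_1=\delta(R,x')$, and the words $x_1=(x''x')^n$ and $y_1=x''yx'$ form a ladder.

Finally, a ladder of height at least $2$ has $|\delta(u,x_2)|\ge|R_1|\ge2$. Limit-determinism excludes this. ∎

The objective of Yang, Littman, and Carbin (2023) therefore converges on every schedule exactly for recurrence properties. For every other formula, whichever limit-deterministic translation is used, it converges in all MDPs exactly when $\alpha\lambda\to0$.

**The Exact Limit.** We can also say what the objective converges to otherwise. For a MEC $E$ of $X$, let $p_k(E)$ be the supremum of the probability that the unique run from $u$ makes at least $k$ visits. The supremum ranges over starting states $e$ of $E$, states $u\in R(e)\cap B$, and policies that play only pairs of $E$. It is $0$ if there is no such $u$.

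Conditioning at the $k$-th visit gives $p_{k+l}\le p_kp_l$. By Fekete's lemma, the rate
$$I(E)=\lim_{k\to\infty}-\tfrac1k\ln p_k(E)\in[0,\infty]$$
exists, and $p_k(E)\ge e^{-kI(E)}$. For $c\in[0,\infty]$, define
$$f_c(E)=\begin{cases}1&\text{if }I(E)=0,\\ 1-e^{-c/I(E)}&\text{if }0<I(E)<\infty,\\ 0&\text{if }I(E)=\infty.\end{cases}$$

**Theorem 2.** *If $\mathcal B$ is limit-deterministic and the schedule has $\alpha\lambda\to c\in[0,\infty]$, then in every MDP,*
$$V_h^*\ \longrightarrow\ \sup_\pi\ \mathbb E^\pi\Bigl[\max\{f_c(E):\text{the path enters the MEC }E\}\Bigr].$$

Appendix B gives the proof. In the limit, the agent is paid for the best component that it ever enters, even if it later leaves. The coin in Section 3 has $I=\ln2$, which gives the formula stated there.

### 5.2 Arbitrary Büchi Automata

Without limit-determinism, all the thresholds in Theorem 1 occur, and the bound in Proposition 1 is tight.

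**Proposition 3.** *For every $d\ge1$, some automaton with $d+1$ states has degree $d$.*

*Proof.* Take letters $x_1,y_1,\dots,x_d,y_d$ and states $v_0,\dots,v_d$. The initial state is $v_d$, and the only accepting state is $v_0$. With $R_j=\{v_0,\dots,v_j\}$, the only transitions are
$$\delta(v_0,x_i)=R_{i-1},\qquad\delta(v_j,x_i)=\delta(v_j,y_i)=R_j\quad(j\ge i).$$
Conditions (L1)–(L3) hold with $u=v_0$ and $z=x_1$. Once only letters of $\Sigma_i$ remain, a run that visits $v_0$ stays in $R_{i-1}$ and is blocked by the next $y_i$. This gives (L4). Proposition 1 excludes a taller ladder. ∎

Nevertheless, one need not know the degree to choose the discount factors.

**Proposition 4.** *Let $\beta=\alpha^2$, with $\alpha$ rational. The hindsight objective of every Büchi automaton is PAC-learnable. As $\alpha\to0$, it satisfies Theorem 1(b) and (c), with $|V_h^*-V_L^*|=O(\alpha\ln^d(1/\alpha))$.*

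*Proof.* Truncating runs after $T=\lceil n/\beta\rceil$ letters changes $h$ by at most $(1-\beta)^T\le2^{-n}$. Backward dynamic programming finds the best truncated run with $O(T|U|^2)$ arithmetic operations. So $h$ is computable, and every computable objective is PAC-learnable (Yang, Littman, and Carbin 2023). The rest follows from Theorem 1 and (4). ∎

In particular, an LTL formula $\varphi$ can be scored directly with its standard automaton of size $2^{O(|\varphi|)}$ (Vardi and Wolper 1986). Evaluating and learning this objective require no determinization, although the completion does use $\mathcal D$. The constants in (4) and (5) depend on the transition probabilities, so the result is consistent with the impossibility of PAC-learning LTL itself.

## 6 Conclusion

This work determines when scoring a path by its best Büchi run recovers the underlying task. One computable integer fixes the threshold: the number of levels on which an agent can nest lucky streaks.

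**Consequences for Existing Objectives.** Bozkurt et al.'s convergence theorem and Yang, Littman, and Carbin's learnability theorem both stand, but they concern different optimization problems. The two optimal values have the same limit in all MDPs exactly when the formula is a recurrence property or $\alpha\lambda\to0$. We leave open whether, for limit-deterministic automata below the threshold, exactly optimal policies approach $V_L^*$ without completion.

**Guidance for New Objectives.** When the agent chooses the run, $\gamma_2$ may approach one arbitrarily quickly. With hindsight, doing so can pay the agent to wait for luck. Taking $1-\gamma_2=(1-\gamma_1)^2$ makes this payment vanish in the limit for every Büchi automaton.

## Appendix A: Proof of Lemma 1

Partition the states into *classes*: the state set of each MEC, and a singleton for each remaining state. Only transient steps can change the class.

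Let $Z_T$ count the transient steps before time $T$. Suppose that $\mathbb EZ_T$ is unbounded over policies, starting states, and $T$. For each transient pair, let $q(s,a)$ be its expected number of uses before time $T$, divided by $\mathbb EZ_T$. For each class $D$, the sums over transient pairs
$$\sum_{(s,a):\,s\in D}q(s,a)\qquad\text{and}\qquad\sum_{(s,a)}q(s,a)P(D\mid s,a)$$
differ by at most $1/\mathbb EZ_T$. A limit point of $q$ therefore has total mass one and defines a circulation on the classes, with self-loops allowed.

In a circulation, every edge with positive flow lies on a cycle of such edges. Take a connected component of these edges. Its pairs with $q>0$, together with the MECs among its classes, form an end component. It contains a transient pair, which is a contradiction.

Hence $\mathbb EZ\le C_0$ for some positive integer $C_0$, from every state and under every policy. By Markov's inequality, after any history the probability of $2C_0$ further transient steps is at most $1/2$. Thus $\Pr(Z\ge2C_0j)\le2^{-j}$. ∎

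## Appendix B: Proof of Theorem 2

Fix $0<\eta<1$. We prove each bound up to a factor $1\pm\eta$, and then let $\eta\to0$.

**Lower Bound.** Let $E$ be a MEC with $I=I(E)<\infty$. We first show that an agent in $E$ can produce a run with $k$ visits, and return to its starting state, in expected time $O(ke^{kI})$.

The value $p_k(E)$ is that of a finite reachability problem, whose state records the state of $E$, the state of the run, and the number of visits still needed. So it is attained from some $(e,u)$ by a deterministic memoryless policy for that problem. An *attempt* follows this policy until it succeeds or its probability of success becomes zero.

While an attempt continues, the policy has a path to the next visit of length at most $|X||U|$. That path has probability at least $p_{\min}^{|X||U|}$. Hence an attempt takes expected time $O(k)$.

The agent can return to $e$ by uniform play in expected time $O(1)$. Whenever it is at $e$, some run ends in $u$, because $u\in R(e)$. Repeating attempts until one succeeds therefore takes expected time $O(k/p_k)=O(ke^{kI})$. The agent then returns to where it started. Call this an *excursion*.

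If $I=0$, take $k=\lceil(\alpha\beta)^{-1/2}\rceil$. Otherwise, take $k=\lfloor(1-\eta)\lambda/I\rfloor$. In both cases the excursion takes expected time $o(1/\beta)$, and
$$\liminf\,(1-e^{-\alpha k})\ge(1-\eta)f_c(E).$$
In the second case, this uses the concavity of $x\mapsto1-e^{-x}$.

Given a policy $\pi$ and an integer $n$, simulate the first $n$ steps of $\pi$. Insert an excursion whenever the simulated state lies in a MEC with finite rate. The total expected time is $o(1/\beta)$. By (1),
$$\liminf V_h^*\ \ge\ (1-\eta)\,\mathbb E^\pi\bigl[\max\{f_c(E):E\text{ is entered within }n\text{ steps}\}\bigr],$$
where an empty maximum is $0$. Let $n\to\infty$ and take the supremum over $\pi$.

**Upper Bound.** Fix any policy; all estimates below are uniform over policies. Put $T=\lceil\lambda/\beta\rceil$, so that $(1-\beta)^T\le\beta$. The $Z$ transient steps cut the path into at most $Z+1$ stretches, each within a MEC. A path that enters a MEC of rate $0$ already satisfies $h\le1=\max f_c$. So we need only bound visits in MECs of positive rate.

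If $0<I(E)<\infty$, put $k_E=\lceil(1+\eta)\lambda/I(E)\rceil$. Then $Tp_{k_E}(E)=\beta^{\eta+o(1)}\to0$.

If $I(E)=\infty$, then $E$ has no core, since repeatedly following a cycle with a visit would give $p_k\ge e^{-O(k)}$. Hence $p_{k_E}(E)=0$ for some constant $k_E$.

Take a union bound over the time and the state of a run's first visit within a stretch. With probability $1-o(1)$, no run makes more than $k_E+1$ visits by time $T$ within a single stretch in any such $E$.

We use this bound only for the stretch, if any, that contains a run's very first visit. Every later stretch begins with the run in the deterministic part of the automaton. At the start of a stretch, the fiber contains at most $|U|$ states of that part. Given the history, the run from each of them makes at most $1+\sum_{k\ge1}p_k(E)=O(1)$ expected visits in the stretch.

Let $Z'$ be the sum of these visit counts over all such states and all stretches of positive rate. Stretches begin at stopping times, so Lemma 1 gives $\mathbb EZ'=O(\mathbb EZ+1)=O(1)$.

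Outside an event of probability $o(1)$, every path that enters no MEC of rate $0$ therefore has
$$N_T\le\max_{E\text{ entered}}k_E+1+Z+Z'.$$
By (2), on these paths,
$$h\ \le\ \max_{E\text{ entered}}\bigl(1-(1-\alpha)^{k_E}\bigr)+\alpha(1+Z+Z')+\beta.$$
For each of the finitely many MECs involved, $1-(1-\alpha)^{k_E}$ tends to a limit of at most $(1+\eta)f_c(E)$. Taking expectations completes the proof. ∎
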